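# An $O(\sqrt{k})$ Approximation for Near Isometric Orthogonal Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ unit vectors, we seek an orthogonal projection onto $k$ dimensions that minimizes the largest loss of squared length. The best known polynomial time approximation factors for this problem are $O(k)$ and $O(\log n)$, along with a spectral factor obtained from Lagrange duality by Sheth, Garg and Dasgupta. We present a deterministic polynomial time algorithm with factor $O(\sqrt k)$ on every dataset, although the ratio of the primal and dual optima can approach $k+1$. As a consequence, the $k$-flat that minimizes the largest distance to a point set can be approximated within $O(k^{1/4})$. The same algorithm achieves distortion $d^*+O(\sqrt{d^*\log n/k}+\log n/k)$, where $d^*$ is the dual optimum. This gives a spectral factor that tends to $1$ as $k$ grows. We also construct datasets on which this additive bound is tight.

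**Keywords:** Orthogonal embeddings · Subspace approximation · Lagrange duality · Semidefinite rounding

## 1 Introduction

Many tasks in data analysis begin by mapping high dimensional points to a few coordinates while keeping their distances nearly intact. Johnson and Lindenstrauss [10] showed that $O(\log N/\epsilon^2)$ coordinates suffice for $N$ points and distortion $\epsilon$, and the worst case dimension is now known in all parameter ranges [9]. A particular dataset may allow far fewer coordinates. PCA adapts to the data, but it controls only the average error.

This leads to the problem of finding the best *orthogonal* embedding of a given dataset. Let $x_1,\dots,x_n\in\mathbb R^d$ be unit vectors, typically the normalized differences of the data points. We want a rank $k$ orthogonal projection $P$ that minimizes the distortion $\max_i(1-\|Px_i\|^2)$. Write $p^*$ for the minimum and $\epsilon_{ALG}$ for the distortion that an algorithm achieves.

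Grant, Hegde and Indyk [6] studied a semidefinite relaxation, which gives $\epsilon_{ALG}/p^*=O(k)$. The rounding of Varadarajan, Venkatesh, Ye and Zhang [16] for outer radii gives $O(\log n)$. Sheth, Garg and Dasgupta [14] took the top eigenvectors of an optimal Lagrangian dual matrix, gave a spectral guarantee, and asked for a data independent one. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the matrix $X$ with rows $x_i$, and put
$$\tau=1-\frac{\sigma_1^2+\dots+\sigma_k^2}{n}.$$
Theorem 1 of [14] states the factor $(1-\sigma_1^2/n)^{-1}$. We show in Section 2.1 that this statement fails for $k\ge2$. The factor that their approach does give is $1/\tau$, which agrees with the stated one at $k=1$.

Our contributions are the following. Throughout, $L=\ln(2n+4)$.

1. In Theorem 1(A), we prove the data independent factor $O(\min\{\sqrt k,L\})$. To our knowledge, the best earlier factor was $O(\min\{k,L\})$. The improvement is quadratic for $k=O(\log n)$, the range in which one hopes to beat random projections, and it persists for all $k=o(\log^2 n)$.
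2. In Theorem 1(B), we replace the spectral factor $1/\tau=1+\frac{1-\tau}{\tau}$ by
$$1+\frac{1-\tau}{\tau}\cdot\min\Big\{1,\ O\Big(\sqrt{\tau L/k}+L/k\Big)\Big\}.$$
3. In Corollary 1, we obtain an $O(k^{1/4})$ approximation for fitting a $k$-flat to arbitrary points under the maximum distance.
4. In Section 3, we show that the bound on the duality gap behind Theorem 1(B) is optimal up to a constant.

Other approaches make different trade-offs. Nearly optimal solutions can be found in time exponential in a polynomial of $k$ [6, 7]. Coresets give streaming algorithms with weaker factors [5]. Tantipongpipat et al. [15] round the relaxation using about $\sqrt{2n}$ extra dimensions, and deduce $1-\epsilon_{ALG}\ge(1-\sqrt{2n}/k)(1-p^*)$. This is informative only for $n<k^2/2$.

## 2 Duality and Rounding for Orthogonal Embeddings

We write $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. The problem to be solved is

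$$\text{Minimize }\ \max_i\ x_i^\top(I-P)x_i\quad\text{over orthogonal projections $P$ of rank $k$.}\tag{Primal}$$

We assume $\operatorname{rank}X>k\ge 1$, since data of rank at most $k$ can be embedded without loss. In particular $\tau>0$. Running times refer to exact real arithmetic, with eigendecompositions, linear programs and semidefinite programs treated as polynomial time primitives.

### 2.1 The Dual Problem

The dual program of [14] maximizes, over probability vectors $\lambda$, one minus the sum of the $k$ largest eigenvalues of $M(\lambda)=\sum_i\lambda_ix_ix_i^\top$. Let $d^*$ be its value. We use it in the following semidefinite form.

$$\text{Minimize }\ \max_i\ x_i^\top(I-W)x_i\quad\text{subject to }\ 0\preceq W\preceq I,\quad\operatorname{tr}W=k.\tag{Fractional}$$

**Lemma 1.** *The value of (Fractional) is $d^*$, and $\tau\le d^*\le p^*\le1$.*

*Proof.* By Ky Fan's principle, the sum of the $k$ largest eigenvalues of $M(\lambda)$ is the maximum of $\langle M(\lambda),W\rangle$ over feasible $W$. Since $\operatorname{tr}M(\lambda)=1$, we get
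$$d^*=\max_\lambda\min_W\sum_i\lambda_i\,x_i^\top(I-W)x_i.$$
The minimax theorem gives the first claim. The uniform $\lambda$ has dual value $\tau$. Every rank $k$ projection is feasible for (Fractional) and has distortion at most $1$. ∎

Thus every subspace achieves the factor $1/\tau$. Two examples explain the correction to [14] and the limits of the dual.

*Example 1.* Let the data be the standard basis of $\mathbb R^d$, with $2\le k<d$. There is a rank $k$ projection with constant diagonal, by the Schur–Horn theorem, so $p^*=\tau=1-k/d$. The uniform $\lambda$ is dual optimal and has $M(\lambda)=I/d$. The first $k$ basis vectors are therefore top eigenvectors, and they give the ratio $d/(d-k)$. The bound stated in [14] is $d/(d-1)$. Its proof takes the squared entries of a matrix with $d$ orthonormal columns to sum to $1$, whereas they sum to $d$.

*Example 2.* Take a fine net of the unit sphere in $\mathbb R^{k+1}$, invariant under coordinate permutations and sign changes. Then $\tau=1/(k+1)$, and $W=\frac k{k+1}I$ shows that $d^*=\tau$. The normal of any hyperplane is close to a data point, so $p^*$ is close to $1$. Hence no analysis that compares $\epsilon_{ALG}$ only with $d^*$ can give a factor below $k+1$ on all datasets.

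### 2.2 Rounding a Fractional Solution

We first turn a matrix $0\preceq W\preceq I$ into a projection that serves every data point at least as well, at a small cost in rank. The basic step is a deterministic Johnson–Lindenstrauss type statement. Its proof adapts the partial coloring walk of Lovett and Meka [12], in the multiplicative weights form of Levy, Ramadas and Rothvoss [11].

**Lemma 2.** *Let $r\ge200L$, and let $\{A_i\}$ be at most $n+2$ positive semidefinite $r\times r$ matrices of trace $1$. In polynomial time we can find a symmetric $G$ with $-I\preceq G\preceq I$ such that at least $r/4$ eigenvalues of $G$ equal $-1$, and*
$$|\langle A_i,G\rangle|\le7\sqrt{L/r}\quad\text{for all }i.$$

*Proof.* Put $\theta=\sqrt{rL}/3$, $\delta=1/r$ and
$$\Phi(G)=\sum_i2\cosh(\theta\langle A_i,G\rangle).$$
Start at $G=0$, where $\Phi\le e^L$. Let $F$ be the span of the eigenvectors of the current $G$ whose eigenvalues have modulus less than $1-\delta$. While $\dim F>r/2$, take the following step.

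Consider the symmetric matrices $\Delta$ supported on $F$ that are orthogonal to both $G$ and $\nabla\Phi(G)$. They form a space of dimension at least $r^2/8-2\ge r^2/9$. Since $\|A_i\|_F\le1$, the quadratic form
$$q(\Delta)=\sum_i2\cosh(\theta\langle A_i,G\rangle)\,\langle A_i,\Delta\rangle^2$$
has trace at most $\Phi(G)$ on this space. Its bottom eigenvector gives $\Delta$ with $\|\Delta\|_F=1$ and $q(\Delta)\le9\Phi(G)/r^2$. Replace $G$ by $G+\delta\Delta$.

The step preserves $-I\preceq G\preceq I$ and raises $\|G\|_F^2$ by $\delta^2$. So there are at most $r/\delta^2$ steps. We have $\theta\delta\le1$, and $e^z\le1+z+z^2$ for $|z|\le1$. Therefore each step multiplies $\Phi$ by at most $1+9\theta^2\delta^2/r^2$. At termination,
$$\Phi\le e^Le^{9\theta^2/r}=e^{2L},\qquad\text{so}\qquad|\langle A_i,G\rangle|\le2L/\theta=6\sqrt{L/r}.$$

Now at least $r/2$ eigenvalues are within $\delta$ of $\pm1$. Moving them to $\pm1$ changes each $\langle A_i,G\rangle$ by at most $\delta\le\sqrt{L/r}$. One of $G$ and $-G$ then has the required properties. ∎

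We apply this step repeatedly. Similar iterations are used for dimension reduction in [1] and for sparsification in [13]. Here we must also respect the constraint $W\preceq I$, and charge the cost to the quantity
$$v(W)=\operatorname{tr}(W-W^2),$$
which vanishes on projections.

**Lemma 3 (Rounding).** *Let $K=3\cdot10^6$. Given $0\preceq W\preceq I$ and vectors $x_1,\dots,x_n$ of any lengths, we can find in polynomial time an orthogonal projection $P$ such that*

*(A) $x_i^\top Px_i\ge x_i^\top Wx_i$ for every $i$;*

*(B) $\operatorname{rank}P\le\operatorname{tr}W+\eta\,v(W)/2+KL/\eta$ for every $\eta\in(0,1]$.*

*Proof.* Let $\mathcal B$ consist of the matrices $x_ix_i^\top$, the identity, and $W$ itself. We construct $W_0=W,W_1,\dots,W_J$ between $0$ and $I$ so that $\langle B,W_j\rangle$ is nondecreasing in $j$ for every $B\in\mathcal B$.

Let $r_j$ be the number of eigenvalues of $W_j$ in $(0,1)$. Stop if $r_j<400L$. Otherwise put $\alpha=10\sqrt{L/r_j}\le1/2$. Call an eigenvalue in $(0,1)$ *low* if it is at most $(1-\alpha)/2$, and *high* otherwise. Let $F$ be spanned by the eigenvectors of the more numerous class, so that $\dim F\ge r_j/2$. Let $T$ be the restriction to $F$ of $W_j$ in the low case, and of $I-W_j$ in the high case, extended by zero on $F^\perp$.

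Apply Lemma 2 on $F$ to the nonzero matrices $T^{1/2}BT^{1/2}$, $B\in\mathcal B$, scaled to trace $1$. Set $S=T^{1/2}(I+G)T^{1/2}$. Then $0\preceq S\preceq2T$, and the kernel of $S$ within $F$ has dimension at least $r_j/8$. Since $7\sqrt2<10$, we also have
$$(1-\alpha)\langle B,T\rangle\le\langle B,S\rangle\le(1+\alpha)\langle B,T\rangle\qquad(B\in\mathcal B).\tag{1}$$

Obtain $W_{j+1}$ by replacing the block of $W_j$ on $F$ with
$$\frac S{1-\alpha}\ \text{ in the low case},\qquad I_F-\frac S{1+\alpha}\ \text{ in the high case}.$$
The threshold $(1-\alpha)/2$ ensures $0\preceq W_{j+1}\preceq I$ in both cases. By (1), no $\langle B,W_j\rangle$ decreases. Moreover $r_{j+1}\le7r_j/8$, so the process stops. Let $P$ be the projection onto the range of $W_J$.

**Part (A):** This follows from $P\succeq W_J$ and the monotonicity of $x_i^\top W_jx_i$.

**Part (B):** In the low case, $\operatorname{tr}T\le2v(W_j)$, and (1) with $B=I$ shows that the trace grows by at most $4\alpha\operatorname{tr}T$. High eigenvalues exceed $1/4$. So in the high case $\operatorname{tr}T\le4v(W_j)$, and the trace grows by at most $2\alpha\operatorname{tr}T$. Either way,
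$$\operatorname{tr}W_{j+1}-\operatorname{tr}W_j\le80\sqrt{L/r_j}\;v(W_j).\tag{2}$$

Put $s=\operatorname{tr}W_J-\operatorname{tr}W$ and $u=v(W)+s$. Because $W\in\mathcal B$,
$$\operatorname{tr}W_j^2\ge2\langle W,W_j\rangle-\operatorname{tr}W^2\ge\operatorname{tr}W^2.$$
The traces $\operatorname{tr}W_j$ are nondecreasing, so $v(W_j)\le u$. Also $v(W_j)\le r_j/4$. Summing (2) gives
$$s\le80\sqrt L\,\sum_{j<J}\frac{\min\{u,r_j/4\}}{\sqrt{r_j}}.$$
Split the sum according to whether $r_j\ge4u$. Each part is dominated by a geometric series with first term $\sqrt u/2$ and ratio $\sqrt{7/8}$, and so is at most $8\sqrt u$. Thus
$$s\le1280\sqrt{Lu}\le\frac\eta4\,(v(W)+s)+\frac{1280^2L}{\eta}.$$
It follows that $s\le\eta\,v(W)/3+2.2\cdot10^6L/\eta$. Finally, $\operatorname{rank}P\le\operatorname{tr}W+s+400L$. ∎

### 2.3 Searching for a Direction to Discard

Example 2 shows that we need a second tool, one that is compared with $p^*$ directly. Let
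$$h(u)=\max_i\langle x_i,u\rangle^2$$
be the cost of discarding a unit direction $u$. The next lemma is the block search of Brieden et al. [3] for radii of convex bodies. We use blocks of size about $\log n$, which the input size allows.

**Lemma 4 (Search).** *Given a subspace $F$ of dimension $D\ge1$, we can find in polynomial time a unit vector $u\in F$ with*
$$h(u)\le2\Big(1+\frac DL\Big)\min_{w\in F,\ \|w\|=1}h(w).$$

*Proof.* Split an orthonormal basis of $F$ into $q\le1+D/L$ blocks of size at most $\lceil L\rceil$. In a block of size $b$, list the vectors $c=z/\|z\|$, where $z\in\mathbb Z^b$ and $0<\|z\|^2\le9b/4$. Their number is at most
$$e^{9b/4}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^b\le17^b=O(n^3),$$
and they can be generated one coordinate at a time.

For each listed $c$, minimize $\max_i|\langle x_i,y\rangle|$ over $y\in F$ with $\langle c,y\rangle=1$. This is a linear program. Take the best $y$ found and return $u=y/\|y\|$. Since $\|y\|\ge1$, we have $h(u)\le h(y)$.

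Let $w$ be an optimal unit vector. Its component $w'$ in some block, say of size $b$, satisfies $\|w'\|^2\ge1/q$. Rounding the coordinates of $\sqrt b\,w'/\|w'\|$ to integers moves this vector by at most $\sqrt b/2$. The result is one of the vectors $z$ above, and its angle with $w'$ is at most $\pi/6$. The corresponding $c$ has $\langle c,w\rangle^2\ge3/(4q)$. So $w/\langle c,w\rangle$ is feasible for its program, and $h(y)\le(4q/3)\,h(w)$. ∎

### 2.4 Approximating the Primal Problem

Our algorithm builds two candidate subspaces from one fractional solution. The first starts by thresholding its eigenvalues, as is standard for this relaxation [6, 16]. The second exchanges extra dimensions for distortion, in the spirit of [15].

---

**Approximation Algorithm:**

1. Find an optimal solution $W$ of (Fractional) and put $Y=I-W$.
2. Put $\rho=4\min\{\sqrt k,KL\}$. Let $E$ be the span of the eigenvectors of $Y$ with eigenvalue at most $1/\rho$. Let $Y_E$ be the restriction of $Y$ to $E$, and put $m=\dim E-k$.
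   - (a) If $m\le0$, let $V_1=E$.
   - (b) If $\rho m\ge4KL$, apply Lemma 3 within $E$ to $I_E-\rho Y_E$ and the projections of the $x_i$ onto $E$. Let $V_1$ be the range of the result.
   - (c) Otherwise, for $j=1,\dots,m$, find $u_j$ by applying Lemma 4 to $E\cap\{u_1,\dots,u_{j-1}\}^\perp$. Let $V_1=E\cap\{u_1,\dots,u_m\}^\perp$.
3. Put $\eta=\min\{1/2,\sqrt{L/(kd^*)}\}$ and $\beta=2KL/(\eta k)$. If $\beta>1/2$, let $V_2=\{0\}$. Otherwise apply Lemma 3 to
$$W'=(1-\beta)W-\eta(W-W^2),$$
and let $V_2$ be the range of the result.
4. Extend $V_1$ and $V_2$ arbitrarily to dimension $k$, and return the one with smaller distortion.

---

**Theorem 1.** *The algorithm is deterministic, runs in time polynomial in $n$ and $d$, and returns a subspace of dimension exactly $k$. There is a universal constant $C$ for which the following hold.*

*(A) On every dataset,*
$$\frac{\epsilon_{ALG}}{p^*}\le C\min\{\sqrt k,\ L\}.$$

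*(B) With $\phi(t)=\min\{1,\ C(\sqrt{tL/k}+L/k)\}$,*
$$\epsilon_{ALG}\le d^*+(1-d^*)\,\phi(d^*)\qquad\text{and}\qquad\frac{\epsilon_{ALG}}{p^*}\le1+\frac{1-\tau}{\tau}\,\phi(\tau).$$

*Proof.* The running time follows from Lemmas 3 and 4. Extending a subspace cannot increase its distortion. It therefore suffices to show that $V_1$ and $V_2$ have dimension at most $k$ and satisfy (A) and (B), respectively.

**Part (A):** Write $x_i=z_i+y_i$ with $z_i\in E$ and $y_i\perp E$. Since $E$ is a spectral subspace of $Y$,
$$\|y_i\|^2+\rho\,z_i^\top Y_Ez_i\le\rho\,x_i^\top Yx_i\le\rho\,p^*.\tag{3}$$
This settles case (a).

In the other cases $m\ge1$. Put $D=\dim E=k+m$. The trace of $W$ on $E$ is at most $k$, so
$$m\le\operatorname{tr}Y_E\le D/\rho.\tag{4}$$
Since $\rho\ge4$, this gives $D\le4k/3$.

*Case (b).* The matrix $I_E-\rho Y_E$ lies between $0$ and $I_E$. Put $\mu=\rho\operatorname{tr}Y_E\ge\rho m$. The matrix has trace $D-\mu$, and $v(I_E-\rho Y_E)\le\mu$. Lemma 3(B), with parameter $1$, gives
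$$\dim V_1\le D-\frac\mu2+KL\le D-\frac{\rho m}{4}\le D-m=k.$$
By Lemma 3(A), $\operatorname{dist}(z_i,V_1)^2\le\rho\,z_i^\top Y_Ez_i$. Together with (3), this yields $\operatorname{dist}(x_i,V_1)^2\le\rho\,p^*$.

*Case (c).* Here $\dim V_1=k$ by construction. Since $\rho\le\rho m<4KL$, we must have $\rho=4\sqrt k$ and $\sqrt k<KL$. The case condition and (4) then give
$$m<\frac{KL}{\sqrt k}\qquad\text{and}\qquad m\le\frac{\sqrt k}{3}.\tag{5}$$

Let $V^*$ be an optimal subspace for (Primal), and put $U=E\cap(V^*)^\perp$. Then $\dim U\ge D-k=m$. Every unit vector $w\in U$ is orthogonal to $V^*$, so
$$h(w)\le\max_i\operatorname{dist}(x_i,V^*)^2=p^*.$$
For each $j\le m$, the space $U$ contains a unit vector orthogonal to $u_1,\dots,u_{j-1}$. Lemma 4 therefore gives $h(u_j)\le2(1+D/L)\,p^*$, whatever the earlier choices were. By (3) and (5),
$$\operatorname{dist}(x_i,V_1)^2=\|y_i\|^2+\sum_{j=1}^m\langle x_i,u_j\rangle^2\le\Big(\rho+2m+\frac{2mD}{L}\Big)p^*\le\Big(4+\frac23+\frac{8K}3\Big)\sqrt k\;p^*.$$
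As $\sqrt k<KL$, this proves (A).

**Part (B):** Suppose first that $\beta\le1/2$. An eigenvalue $w$ of $W$ becomes
$$w'=w\,\big(1-\beta-\eta(1-w)\big)\in[0,w].$$
We have $1-w'=(1-w)(1+\eta w)+\beta w\le2(1-w)+\beta$. Consequently,
$$\operatorname{tr}W'=k-\beta k-\eta\,v(W),\qquad v(W')\le2v(W)+\beta k.$$
Since $KL/\eta=\beta k/2$, Lemma 3(B) gives
$$\dim V_2\le k-\beta k-\eta\,v(W)+\frac\eta2\big(2v(W)+\beta k\big)+\frac{\beta k}2\le k.$$

Put $a_i=x_i^\top Wx_i\ge1-d^*$. Because $x_i$ is a unit vector, $x_i^\top W^2x_i\ge a_i^2$. Hence
$$x_i^\top W'x_i\ge a_i\big(1-\beta-\eta(1-a_i)\big)\ge(1-d^*)(1-\beta-\eta d^*).$$
By Lemma 3(A), the distortion of $V_2$ is at most
$$d^*+(1-d^*)(2\beta+\eta d^*).\tag{6}$$
If $\beta>1/2$, then (6) is at least $1$, so it bounds the distortion in that case too.

Our choice of $\eta$ gives
$$\eta d^*\le\sqrt{d^*L/k},\qquad\beta\le2K\big(\sqrt{d^*L/k}+2L/k\big).$$
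Distortion never exceeds $1$, so the first inequality of (B) follows. For the second, divide by $d^*\le p^*$. The function $(1-t)\phi(t)/t$ is nonincreasing on $(0,1]$, and $d^*\ge\tau$ by Lemma 1. ∎

**Corollary 1.** *Given any $n$ points in $\mathbb R^d$ and any $1\le k<d$, we can find in deterministic polynomial time a $k$-dimensional affine flat whose largest distance to the points is within $O(k^{1/4})$ of the minimum. The same holds for linear subspaces.*

*Proof.* Part (A) did not use the lengths of the $x_i$. It needed only that (Fractional) is a relaxation of (Primal). Taking square roots gives the claim for subspaces. For flats, move one input point to the origin. Translating an optimal flat so that it passes through this point at most doubles its largest distance to the points. ∎

Theorem 1(B) has the following consequences, for $0<\delta\le1$.

- If $k\ge4C^2L/\delta^2$, then $\epsilon_{ALG}\le p^*+\delta$ on every dataset.
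- If $k\tau\ge4C^2L/\delta^2$, then $\epsilon_{ALG}\le(1+\delta)p^*$. For instance, at $\tau=1/10$ the factor $1/\tau$ equals $10$, while ours tends to $1$ as $k/\log n\to\infty$.
- Suppose that $X$ has rank $\ell$ and equal nonzero singular values, which is the well behaved case of [14]. Then $1/\tau=1+k/(\ell-k)$, while our factor is at most $1+C(\sqrt{kL}+L)/(\ell-k)$.

## 3 Tightness of the Duality Gap

For $d^*\ge L/k$, Theorem 1(B) gives $p^*-d^*=O(\sqrt{d^*L/k})$. We now construct sets of unit vectors that attain this order. We need the $\varepsilon$-net theorem for halfspaces.

**Theorem 2 ([8, 2]).** *For every probability measure on $\mathbb R^N$ and every $0<p\le1/2$, there is a set of $O(Np^{-1}\ln(1/p))$ points of its support that meets every closed halfspace of measure at least $p$.*

**Lemma 5.** *Let $r\ge L/2$ be an integer and put $t=\sqrt{L/(128r)}$. There is a set $\mathcal N$ of $O(r^2Le^{L/16})$ unit vectors in $\mathbb R^{2r}$ with the following property. Whenever $0\preceq A\preceq I$, $\operatorname{tr}A\ge r-s$ and $v(A)\le s$, some $z\in\mathcal N$ satisfies*
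$$z^\top Az\ge\frac12+t-\frac{6s}r.\tag{7}$$

*Proof.* Fix $A$ and $s$, and let $a_1\ge\dots\ge a_{2r}$ be the eigenvalues of $A$. Let $\Pi$ project onto the first $r$ eigenvectors, and put $R=\Pi-\Pi A\Pi$. Then $R\succeq0$ and $A\succeq\Pi-R$.

We claim that $\operatorname{tr}R\le3s$. If $a_r\ge1/2$, then $\operatorname{tr}R\le2v(A)\le2s$. Otherwise $\sum_{j>r}a_j\le2s$, and so $\operatorname{tr}R=r-\operatorname{tr}A+\sum_{j>r}a_j\le3s$.

Let $z$ be uniform on the sphere. Then $\xi=\|\Pi z\|^2$ has the $\mathrm{Beta}(r/2,r/2)$ law, whose density at $1/2+y$ is
$$\frac{2\,\Gamma((r+1)/2)}{\sqrt\pi\,\Gamma(r/2)}\,(1-4y^2)^{r/2-1}.$$
For $0\le y\le1/4$ this is $\Omega(\sqrt r\,e^{-4ry^2})$. Since $t\le1/8$, integrating over $[t,\,t+1/(8\sqrt r)]$ gives
$$\Pr[\xi\ge1/2+t]=\Omega(e^{-8rt^2})=\Omega(e^{-L/16}).$$

Given $\xi$, the mean of $z^\top Rz$ is $\xi\operatorname{tr}R/r\le3s/r$. So $z^\top Rz\le6s/r$ with conditional probability at least $1/2$. Thus (7) holds with probability $\Omega(e^{-L/16})$, uniformly in $A$ and $s$. Condition (7) says that $zz^\top$ lies in a certain halfspace, in a space of dimension $r(2r+1)$. Applying Theorem 2 to the law of $zz^\top$ completes the proof. ∎

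**Theorem 3.** *There is a constant $n_0$ such that, whenever $n\ge\max\{n_0,k^3\}$ and $L/k\le\epsilon\le1/4$, some dataset of $n$ unit vectors has*
$$d^*=\epsilon\qquad\text{and}\qquad p^*\ge\epsilon+\frac1{500}\sqrt{\epsilon L/k}.$$

*Proof.* Put $r=\lfloor\epsilon k\rfloor\ge\epsilon k/2\ge L/2$ and $m=k-r-1\ge0$. The ambient space is the orthogonal sum of $H=\mathbb R^{2r}$ and a space with orthonormal basis $e_0,e_1,\dots,e_m,f_1,\dots,f_m$. Take $\mathcal N\subset H$ from Lemma 5, and add an orthonormal basis of $H$ to it. The data are
$$\sqrt{1-\epsilon}\,e_j\pm\sqrt\epsilon\,f_j\quad(1\le j\le m),\qquad\sqrt{1-2\epsilon}\,e_0\pm\sqrt{2\epsilon}\,z\quad(z\in\mathcal N).$$
There are $O(n^{2/3+1/16}\log n)$ such vectors, which is at most $n$ for $n\ge n_0$. Repeat vectors to obtain exactly $n$. The matrix $\sum_{j=0}^me_je_j^\top+\frac12I_H$ is feasible for (Fractional) and has value $\epsilon$.

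Now let $W$ be any feasible matrix, with value $\epsilon+\gamma$. Put $Q=I-W$, let $A$ be the compression of $Q$ to $H$, and define the nonnegative numbers
$$a_0=e_0^\top Qe_0,\qquad a=\sum_{j=1}^me_j^\top Qe_j,\qquad b=\sum_{j=1}^m(1-f_j^\top Qf_j).$$
Since $\operatorname{tr}Q=m+r$, we have $\operatorname{tr}A=r+b-a-a_0$. Average the constraints over the two signs, and sum those of the first family. This gives
$$(1-\epsilon)a-\epsilon b\le m\gamma,\tag{8}$$
$$(1-2\epsilon)a_0+2\epsilon\,z^\top Az\le\epsilon+\gamma\qquad(z\in\mathcal N).\tag{9}$$
Sum (9) over the basis of $H$ and divide by $2\epsilon$. Since $r(1-2\epsilon)/\epsilon\ge2$, we obtain
$$a_0+b-a\le r\gamma/\epsilon.\tag{10}$$

Adding $\epsilon$ times (10) to (8) gives $(1-2\epsilon)a+\epsilon a_0\le(m+r)\gamma$. Thus $\gamma\ge0$, which proves $d^*=\epsilon$. The same inequality gives $a\le2kγ$, and then (10) gives $a_0+b\le3k\gamma$. So $s=a_0+a+b$ satisfies $s\le5k\gamma$ and $\operatorname{tr}A\ge r-s$.

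Suppose finally that $W$ is a projection. Then $Q^2=Q$, so $v(A)$ is the squared Frobenius norm of the block of $Q$ between $H$ and $H^\perp$. For a basis vector $u$ of $H^\perp$, the squared off-diagonal entries in its column sum to $Q_{uu}(1-Q_{uu})$. Summing over $u$ gives $v(A)\le s$. Lemma 5 and (9) now imply
$$t-\frac{30k\gamma}r\le\frac\gamma{2\epsilon}\le\frac{k\gamma}{2r}.$$
Therefore $\gamma\ge rt/(31k)\ge\sqrt{\epsilon L/k}/496$. ∎

## 4 Main Ideas Behind the Algorithm

1. After thresholding, only $m=O(\sqrt k)$ directions remain to be discarded, however large $d$ is. Rounding succeeds once $\rho$ is of order $1+L/m$. Searching costs a factor of order $m+mk/L$. The two critical terms $L/m$ and $mk/L$ have product $k$, so one of them is at most $\sqrt k$. For hyperplanes, this amounts to choosing between the rounding of [16] and the search of [3]. In higher codimension the search loses a factor $m$, and we need a rounding that gains it back.
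2. The search avoids the obstacle of Example 2 because $E$ meets the orthogonal complement of an optimal subspace in at least $m$ dimensions. The optimal subspace itself need not be close to $E$.
3. Unit length lets us free $\beta k$ dimensions at a cost of only $\beta$ per data point. This is why Theorem 1(B) can approach the factor $1$, while bounds designed for points of arbitrary length [4, 16] do not.

## 5 Conclusion

We have given a polynomial time algorithm for orthogonal embeddings with approximation factor $O(\sqrt k)$, together with a spectral guarantee that strengthens the corrected bound of [14]. Its additive distance from the dual optimum has the best possible order in the range of Theorem 3. The constants are large and have not been optimized, and we make no claim about practical speed. For $k\ge\log^2n$, our data independent factor only matches that of [16]. It remains open whether a factor $k^{1/2-c}$, for some $c>0$, can be achieved in polynomial time.
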